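# Approximation Schemes for Reoptimizing the β-Metric Traveling Salesman (Path) Problem for Every Fixed β

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given a minimum-cost Hamiltonian cycle, or a minimum-cost Hamiltonian path between prescribed endpoints, of a complete undirected graph with non-negative rational costs. The graph is then modified at no more than $r$ nodes, which may be inserted, deleted, or have their incident costs changed arbitrarily. We assume that the unchanged part obeys the relaxed triangle inequality $c(u,v)\le\beta(c(u,x)+c(x,v))$. We prove that, for all fixed $\beta\ge1$ and $r$, the modified instance admits a deterministic PTAS. It also admits a randomized approximation scheme whose running time is a polynomial of degree independent of $\beta$ and of the accuracy. For a Hamiltonian path subject to one edge weight increase, this lowers the ratio $1+2\beta$ of D'Andrea, Forlizzi and Proietti to $1+\varepsilon$ for every fixed $\beta$. It also extends their PTAS for node modifications from $\beta<1$ to every fixed $\beta$.

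## 1 Introduction

Hromkovič's *stability of approximation* [15] asks how the achievable approximation ratio deteriorates as instances move away from a well-behaved class. For the Traveling Salesman Problem (TSP), that class consists of the metric graphs, and the usual measure of distance from it is the factor $\beta$ in the *$\beta$-triangle inequality*
$$c(u,v)\le\beta\,(c(u,x)+c(x,v))\qquad\text{for all distinct }u,v,x.$$
The inequality is called *strengthened* for $\beta<1$ and *relaxed* for $\beta>1$. We call a set of nodes on which it holds *$\beta$-metric*.

If an instance is solved from scratch, deterioration cannot be avoided. Bender and Chekuri [6] showed that the ratio must grow linearly in $\beta$ unless P = NP. The best published upper bounds are $4\beta$ [6] and $\frac34(\beta^2+\beta)$ [16]; see [21] for a recent account. For the Traveling Salesman Path Problem (TSPP), which asks for a Hamiltonian path between two prescribed nodes, a ratio of $\frac53\beta^2$ is known [13].

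We show that, for every fixed $\beta$, the ratio can be brought arbitrarily close to 1 if an optimal solution of a locally different instance is available.

### 1.1 Reoptimization of the TSP and the TSPP

Archetti, Bertazzi and Speranza [3] introduced the reoptimization of the metric TSP under the insertion or deletion of a node, and obtained ratio $3/2$. Ausiello et al. [5] obtained $4/3$ for insertion.

Böckenhauer et al. [10] studied the change of one edge weight. They proved NP-hardness for every $\beta>1/2$, and ruled out every polynomial ratio for unrestricted costs unless P = NP. For metric graphs they gave ratio $7/5$, which Berg and Hempel [7] improved. For relaxed metric graphs their ratio is $\beta^2\frac{15\beta^2+5\beta-6}{13\beta^2+3\beta-6}$.

The closest work is that of D'Andrea, Forlizzi and Proietti [12]. They give a PTAS for the TSP under one node insertion or deletion when $\beta<1$. For the TSPP under one edge weight increase, they obtain ratio $1+2\min\{\beta_o,\beta_m\}$, where $\beta_o,\beta_m\ge1$ are the relaxation factors of the original and the modified graph.

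All the above ratios for relaxed metric graphs grow at least linearly in $\beta$. To our knowledge, no approximation scheme was known for any $\beta>1$.

### 1.2 Our Results

We consider two graphs that coincide on a $\beta$-metric set of nodes, each having at most $r$ further nodes with arbitrary incident costs. Suppose we are given a solution of the original graph whose cost exceeds the optimum by $\gamma\ge0$. For both the TSP and the TSPP, we compute a solution of the modified graph of cost at most
$$(1+\varepsilon)(\mathrm{OPT}_m+\gamma),$$
where $\mathrm{OPT}_m$ is the new optimum (Theorem 2).

The algorithm is randomized. Its running time is a function of $\beta,r,\varepsilon$ times a polynomial whose degree depends only on $r$. Enumerating its random choices gives a deterministic algorithm that is polynomial for fixed $\beta,r,\varepsilon$. With $\gamma=0$ we obtain a PTAS for both problems of [12], for every fixed $\beta$. The constants are very large, so the simple algorithms of [12] remain much faster.

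The idea is to partition the nodes so that, inside each part, the old tour can be exchanged with a near-optimal new one at a small repair cost. The optimality of the old tour then shows that it is almost as good as the new one inside the parts. The edges between parts are found by dynamic programming.

Two difficulties arise for $\beta>1$. First, a repair can be expensive even if it is short, because bypassing a node may multiply the cost of the adjacent tour edges by $\beta$. Second, moving the ends of an edge by a tiny distance can change its cost by a constant factor, so edges cannot be rounded to nearby portals. We overcome these difficulties in Sects. 2 and 3, respectively.

Several ingredients come from earlier work. Recursing on sparse cuts until the remaining corrections are cheap is the strategy of Traub, Vygen and Zenklusen [20] for the metric TSPP, which builds on Blum et al. [9]. Exchanging parts of an old and a new optimum, and averaging over rounds, appears in Bilò's schemes for Steiner tree reoptimization [8]. Keeping shortcuts short is the principle behind [2, 11]. We also use random shifts as in [4], moats as in [14], representative sets [17], and the covering argument of the Hardy–Littlewood maximal inequality.

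## 2 Repairing a Tour Under the Relaxed Triangle Inequality

Input graphs are complete and undirected. After scaling, their costs are non-negative integers. A *tour* is a Hamiltonian cycle, viewed as a set of edges. For an edge set $T$ and a node set $W$, let $\delta_T(W)$ be the set of edges of $T$ with exactly one end in $W$. Let $T[W]$ be the set of those *inside* $W$, that is, with both ends in $W$. We regard $T[W]$ as a graph on all of $W$, and count an isolated node as a path.

**Definition 1.** *Let $\beta\ge1$ and $r\ge1$. A $(\beta,r)$-instance of the TSP consists of*

- *two graphs $G_o=(V_o,c_o)$ and $G_m=(V_m,c_m)$;*
- *a $\beta$-metric set $U\subseteq V_o\cap V_m$ inside which $c_o$ and $c_m$ coincide, such that each of $V_o\setminus U$ and $V_m\setminus U$ has between $1$ and $r$ nodes;*
- *a tour $C$ of $G_o$.*

*The goal is a minimum-cost tour of $G_m$. In a $(\beta,r)$-instance of the TSPP, each graph has two prescribed endpoints, and tours are replaced by Hamiltonian paths between them.*

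Requiring a node outside $U$ is harmless, since a node can always be dropped from $U$. We denote the two optima by $\mathrm{OPT}_o$ and $\mathrm{OPT}_m$, and put
$$\gamma=c_o(C)-\mathrm{OPT}_o,\qquad n=\max\{|V_o|,|V_m|\}.$$
We write $c$ when the cost function is clear. Until Sect. 5 we consider only the TSP, with $|U|\ge3$.

Put $g(p)=\beta^{\lceil\log_2p\rceil}$. Repeated halving shows that, in a $\beta$-metric set, replacing a walk of at most $p$ edges by the edge between its ends multiplies the cost by at most $g(p)$.

The next two lemmas are known. We include their short proofs.

**Lemma 1 (Sekanina [19]; Andreae and Bandelt [2]).** *Given a tree $F$ in a $\beta$-metric set, one can find a path $Q$ on the same nodes with $c(Q)\le2\beta^2c(F)$.*

*Proof.* Root $F$ and follow its closed depth-first walk. List each node of even depth at its first visit, and each node of odd depth at its last visit. An unlisted visit at even depth comes immediately after the last visit of a child, which is listed. Since parities alternate, no three consecutive visits are unlisted. Thus the list is obtained from a walk of cost $2c(F)$ by shortcuts over at most three edges. □

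**Lemma 2 (An, Kleinberg and Shmoys [1]).** *Suppose a closed walk visits every node at most eight times, and its starting node only once. One can keep exactly one visit of each visited node so that at most 14 consecutive visits are dropped.*

*Proof.* Split the visits into consecutive groups of eight, the last of which may be incomplete. Any $i$ complete groups contain at least $i$ distinct nodes. By Hall's theorem, we can keep one visit in each complete group so that these visits belong to distinct nodes. Keep any one visit of each remaining node. The first visit is necessarily kept, and the bound follows. □

Our basic tool removes unwanted edges from a tour whenever their ends are connected by a cheap forest. The remaining edges contribute only an arbitrarily small fraction of their cost to the price of the repair. For $0<\theta\le1$ and an integer $z\ge0$, put
$$\Lambda(\theta,z)=14\beta^6\,g\big(z+6+\lceil2\beta^4/\theta\rceil\big).$$

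**Lemma 3.** *Let $T$ be a tour, let $H\subseteq T$, and let $W$ be a $\beta$-metric proper subset of the nodes. Let $F$ be a forest in $W$ such that each edge of $T\setminus H$ has both ends in one tree of $F$. Let $Z\subseteq W$ have at most $z$ nodes and contain every node of $W$ incident to $\delta_T(W)$. Let $H^\circ$ consist of the edges of $H$ incident to a node of $V(F)\setminus Z$ that has degree two in $H$.*

*Then one can compute in polynomial time a tour $T'$ that differs from $T$ only inside $W$ and satisfies*
$$c(T'\setminus H)\le\Lambda(\theta,z)\,c(F)+\theta\,c(H^\circ).$$

*Proof.* Assume $H\neq T$, since otherwise there is nothing to do. By Lemma 1, replace each tree of $F$ by a path. These paths have total cost at most $2\beta^2c(F)$.

*Step 1: reconnecting locally.* Give each node $v$ exactly $2-\deg_H(v)$ *stubs*. Each of our paths $Q$ carries an even number of stubs, since $T\setminus H$ pairs them. List these stubs in the order of $Q$ and group them into consecutive pairs $p_1,p_2,\dots$. Doing this on all paths, and viewing the pairs as edges, extends $H$ to a 2-regular multigraph, possibly with loops.

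To *treat* an index $i$, check whether $p_i=\{x,y\}$ and $p_{i+1}=\{x',y'\}$ lie on different cycles. If they do, redefine $p_i=\{x,x'\}$ and $p_{i+1}=\{y,y'\}$, which merges the two cycles. On each path, treat first all odd indices and then all even indices.

After the odd pass, the stubs of each group $p_{2i-1}\cup p_{2i}$ lie on one cycle. The even pass joins consecutive groups, so all stubs of a path end up on one cycle. Since $T$ is connected and each edge of $T\setminus H$ stays within one path, only one cycle remains.

Call the final pairs *links*. Each link lies within two consecutive groups, so its stubs are at most seven positions apart. Consequently, each edge of $Q$, and each node of $Q$ without stubs, lies between the ends of at most seven links.

*Step 2: routing the links.* Put $q=z+\lceil2\beta^4/\theta\rceil$. Number the nodes without stubs consecutively along the paths, and classify them modulo $q$. At least $q-z$ classes avoid $Z$. Choose one of these whose incident edges in $H$ cost at most $2c(H^\circ)/(q-z)$, and call its nodes *relays*.

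Replace each link by the path that visits, in order, all relays between its ends on $Q$. One step of this path skips at most $q-1$ nodes without stubs and at most six nodes with stubs. It therefore spans at most $q+6$ edges of $Q$. All steps together cost at most $7g(q+6)\cdot2\beta^2c(F)$.

*Step 3: removing repetitions.* We now have a closed walk that visits each relay at most eight times and every other node once. Start it outside $W$ and apply Lemma 2 to obtain $T'$.

Each edge of $T'\setminus H$ replaces a segment of at most 15 edges of the walk, and these segments are disjoint. They consist only of steps from Step 2 and of edges of $H$ incident to relays. Since relays avoid $Z$, all these edges are inside $W$. As $g(15)=\beta^4$, we obtain
$$c(T'\setminus H)\le\beta^4\Big(14\beta^2g(q+6)\,c(F)+\frac{2c(H^\circ)}{q-z}\Big),$$
which implies the claim. □

We shall use Lemma 3 to combine the edges of one solution between the parts of a partition with the edges of another solution inside the parts.

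**Definition 2.** *A* plan *in $G\in\{G_o,G_m\}$ consists of a partition $\mathcal P$ of $U$ and a set $A$ of edges of $G$, none inside a part, with the following property. By adding pairwise disjoint edges inside parts, called* links*, $A$ can be completed to a single cycle that contains every node outside $U$. Moreover, every part with a node missed by this cycle contains a link.*

Any tour and any partition of $U$ *induce* a plan: replace each maximal nontrivial subpath inside a part by a link.

Let $\rho(u,v)$ be the least cost of a path from $u$ to $v$ inside $U$. Then $\rho$ obeys the ordinary triangle inequality, and $\rho\le c$. For a nonempty set $I\subseteq U$, let $\mathrm{mst}(I)$ be the cost of a minimum spanning tree of $I$ under $\rho$. For a multiset $P$ of edges inside $U$, put
$$\sigma(I,P)=\mathrm{mst}(I)+\sum_{xv\in P:\ x\in I,\ v\notin I}\rho(v,I).$$

**Lemma 4.** *Let $(\mathcal P,A)$ be a plan in $G$, and let $D$ be a tour of either graph. For each $W\in\mathcal P$, let $I_W\subseteq W$ contain all nodes of $W$ incident to $A\cup\delta_D(W)$. Put $P=\bigcup_{W\in\mathcal P}D[W]$. One can compute in polynomial time a tour of $G$ that contains $A\setminus A[U]$ and costs at most*
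$$c(A)+c(P)+\theta\big(c(A[U])+c(P)\big)+\Lambda(\theta,2r)\sum_{W\in\mathcal P}\sigma(I_W,D[W]).$$

*Proof.* Start with the cycle of the plan. For each part $W$, delete from $D[W]$ the nodes on this cycle, all of which belong to $I_W$. If any paths remain, insert them one after another into a link of $W$. This gives a tour $T$. Let $H$ consist of $A$ and the inserted paths.

Every end of an inserted path belongs to $I_W$ or is a neighbor of $I_W$ in $D[W]$. These neighbors and the nodes of $I_W$ can all be connected by shortest paths of total cost at most $\sigma(I_W,D[W])$. Let $F$ be a spanning forest of the union of these shortest paths, over all parts. Each edge of $T\setminus H$ has both ends in one tree of $F$. Now apply Lemma 3 to the set $U$, using $|\delta_T(U)|\le2r$ and $H^\circ\subseteq A[U]\cup P$. □

## 3 Restricting the Edges of the New Tour

In this section and the next, all costs are *positive* integers. Given $0<\varepsilon\le1$, we fix the following constants, in this order:
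$$\theta=\varepsilon/6,\qquad\Lambda_0=\Lambda(\theta,2r),\qquad k=\lceil12\Lambda_0/\theta\rceil,\qquad\xi=\theta/(2k),$$
$$K_1=4r,\qquad M_j=144k(k+1)K_j,\qquad K_{j+1}=K_j+2M_j\quad(1\le j\le k),$$
$$K=K_{k+1},\qquad\Delta=5M_k,\qquad\theta'=\frac{\xi}{8\Delta},\qquad\eta=\frac{\xi}{32\Lambda(\theta',K)},\qquad h=\lceil\Delta/\eta\rceil+K.$$
They depend only on $\beta$, $r$ and $\varepsilon$.

The *scale* of an edge $e$ is the power of two $\ell$ with $\ell\le c(e)<2\ell$. Fix an orientation of $C$. Given $W\subseteq U$ and a scale $\ell$, follow each path of $C[W]$ and split it greedily into node-disjoint maximal subpaths of cost at most $\eta\ell$. We call these the *$\ell$-blocks* of $W$.

For two $\ell$-blocks $X,Y$, possibly equal, consider the edges of scale $\ell$ with one end in $X$ and the other in $Y$. We select a subset $\mathrm{Rep}_\ell(X,Y)$ of them by the usual branching for representative sets [17], with a fixed rule for ties. Start with $Z'=\emptyset$. Select a cheapest such edge avoiding $Z'$, if one exists. If $|Z'|<h$, branch by adding either end of the selected edge to $Z'$.

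At most $2^{h+1}$ edges are selected. Let $Z$ be any set of at most $h$ nodes. If some edge under consideration avoids $Z$, then $\mathrm{Rep}_\ell(X,Y)$ contains a cheapest one that does. To see this, follow a branch with $Z'\subseteq Z$ until the selected edge avoids $Z$.

**Definition 3.** *Let $e$ be an edge inside $W$, of scale $\ell$, with ends in the $\ell$-blocks $X$ and $Y$. It is* canonical *if $e\in\mathrm{Rep}_\ell(X,Y)$.*

*For a tour $D$ of $G_m$, let $d(v)$ be the cost of the edges of $D[W]$ incident to $v$. The set $W$ is* tidy *for $D$ if every edge $e\in D[W]$ whose blocks satisfy $\sum_{v\in X\cup Y}d(v)\le\Delta\ell$ is canonical.*

**Lemma 5.** *Let $\mathcal Q$ be a partition of $U$, and let $D'$ be a tour of $G_m$ with $|\delta_{D'}(W)|\le K$ for all $W\in\mathcal Q$. There is a tour $D$ that differs from $D'$ only inside parts, satisfies $c(D[U])\le(1+\xi)c(D'[U])$, and makes every part tidy.*

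*Proof.* Define $\tilde c$ by multiplying the cost of each non-canonical edge inside a part by $1+\xi$. Among the tours that differ from $D'$ only inside parts, let $D$ minimize $\tilde c$. The cost bound follows from $\tilde c(D)\le\tilde c(D')$.

Suppose that $e=uv\in D[W]$, of scale $\ell$ and with $u\in X$, $v\in Y$, violates tidiness. Let $Z_0$ be the set of nodes of $W$ incident to $\delta_D(W)$, and put
$$Z=\big(Z_0\cup\{x\in X\cup Y:d(x)>\eta\ell\}\big)\setminus\{u,v\}.$$
Then $|Z|\le h$ and $e$ avoids $Z$. Hence there is a canonical edge $e'=u'v'$ avoiding $Z$, with $u'\in X$, $v'\in Y$ and $c(e')\le c(e)$. If $X=Y$, name its ends so that $u'\ne v$ and $v'\ne u$.

Put $R=\{u',v'\}\setminus\{u,v\}$, and let $D_R$ be the set of edges of $D$ incident to $R$. These edges are inside $W$ and cost at most $2\eta\ell$ in total. Bypass the nodes of $R$ in $D$, and replace $e$ by the path $u,u',v',v$, omitting repeated nodes. The resulting tour $T$ contains
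$$H=\big(D\setminus(D_R\cup\{e\})\big)\cup\{e'\}.$$
Let $F$ be a spanning forest of the union of $D_R$ and the two blocks. Then $c(F)\le4\eta\ell$, and each edge of $T\setminus H$ has both ends in one tree of $F$.

Apply Lemma 3 with $W$, $Z_0$ and $\theta'$. Nodes of $F$ outside $X\cup Y$ have lost an edge and have degree at most one in $H$. Thus $H^\circ$ contains only edges inside $W$ that are incident to $X\cup Y$. Since $e'$ replaces $e$ and is no more expensive, $c(H^\circ)\le\Delta\ell$. We obtain a tour $T'$, differing from $D$ only inside $W$, with
$$c(T'\setminus H)\le4\eta\ell\,\Lambda(\theta',K)+\theta'\Delta\ell=\xi\ell/4.$$
On the other hand,
$$\tilde c(H)\le\tilde c(D)-(1+\xi)c(e)+c(e')\le\tilde c(D)-\xi\ell.$$
Since $\tilde c\le2c$, we get $\tilde c(T')\le\tilde c(D)-\xi\ell/2$, a contradiction. □

## 4 Reoptimizing the Relaxed Metric TSP on Small Integer Costs

Here we assume that we are also given an integer $N$ and an edge set $A_0$ such that some unknown tour $D_0$ of $G_m$ satisfies
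$$A_0=D_0\setminus D_0[U],\qquad c(C[U])+c(D_0[U])\le N/2.\tag{1}$$
Put $B_0=\delta_{A_0}(U)$. The algorithm first generates a family of subproblems and then combines them into a plan.

**States.** A *state* is a pair $(W,B)$, where $\emptyset\ne W\subseteq U$ and $B$ is a set of edges of $G_m$ with exactly one end in $W$. Its *width* is $|B|+|\delta_C(W)|$. Its set of *terminals* $I$ consists of the nodes of $W$ incident to $B\cup\delta_C(W)$. Since $C$ has a node outside $U$, the set $\delta_C(W)$ is nonempty and determines $W$.

**Levels.** For a given state, put $f(v)=\rho(v,I)$ for $v\in W$. We call integers *levels*, and write $W(s,t]=\{v\in W:s<f(v)\le t\}$. An end $u$ of an edge $e$ inside $W$ is *active* at level $t$ if
$$f(u)\le t<f(u)+c(e).$$
An edge is active if one of its ends is. Each end of $e$ is active at exactly $c(e)$ levels. Every edge inside $W$ that leaves $\{v:f(v)\le t\}$ is active at $t$.

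**Candidate edges.** When a state is processed in round $j$, its list $E_t$ for level $t$ contains:

- the edges of $C[W]$ active at $t$, provided there are at most $M_j$ of them;
- for each scale $\ell\le N$, the sets $\mathrm{Rep}_\ell(X,Y)$ for all $\ell$-blocks $X,Y$ contained in $\{v:|f(v)-t|\le5\ell\}$, provided there are at most $5M_j/\eta+K$ such blocks.

**Grids.** Put $b=\lceil(2N)^{1/k}\rceil\ge2$, so that $2N\le b^k\le2^{k+1}N$. A *shift* $a\in\{0,\dots,b^k-1\}$ defines the grids $\Gamma_i=a+b^i\mathbb Z$ for $0\le i\le k$. A pair of levels $s<t$ is *admissible* if $s,t\in\Gamma_i$ and $t-s\le b^{i+1}$ for some $i$.

**Algorithm 1.**

1. Let $\mathcal L_1$ consist of all states $(W,B)$ with $B\subseteq B_0$ and $\delta_C(W)\subseteq\delta_C(U)$. Put $\mathcal S=\mathcal L_1$ and $\mathcal L_2=\dots=\mathcal L_{k+1}=\emptyset$.
2. For $j=1,\dots,k$, draw an independent uniform shift $a_j$. For each $(W,B)\in\mathcal L_j$ and each admissible pair $s<t$ with $W(s,t]\ne\emptyset$:
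   - add to $\mathcal S$ every state $(W',B')$ of width at most $K_{j+1}$ with $W'\subseteq W$ and
   $$B'\cup\delta_C(W')\subseteq B\cup\delta_C(W)\cup E_s\cup E_t;$$
   - add to $\mathcal L_{j+1}$ those of them with $W'\subseteq W(s,t]$.
3. Compute a plan from $\mathcal S$ by the dynamic program below.
4. If a plan is found, turn it into a tour by Lemma 4, using $C$ inside the parts and the terminals as the sets $I_W$.

**The dynamic program.** There is an entry for each state $(W,B)\in\mathcal S$ and each pairing $\pi$ of the edges of $B$. The pairing specifies which edges are connected through $W$. Entries are filled by increasing $|W|$, with the least value offered by the following two rules, or $\infty$ if neither applies.

*Making $W$ a part.* This has value $c(C[W])+\Lambda_0\sigma(I,C[W])$. It is allowed if:

- no node of $W$ meets more than two edges of $B$;
- any two edges of $B$ with a common end in $W$ are paired by $\pi$;
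- either every node of $W$ meets two edges of $B$, or some node meets exactly one.

*Merging two entries.* Take entries $(W_1,B_1,\pi_1)$ and $(W_2,B_2,\pi_2)$ such that $W$ is the disjoint union of $W_1$ and $W_2$. We require that $B_1$ and $B_2$ contain the same edges between $W_1$ and $W_2$, and that $B=B_1\triangle B_2$. Following the two pairings through the common edges must produce $\pi$ and no cycle. The value is the sum of the two values and $c(B_1\cap B_2)$.

Finally, choose a cheapest entry $(U,B_0,\pi)$ whose pairing closes $A_0$ into a single cycle. Unfolding the merges gives a plan $(\mathcal P,A)$ with $A\setminus A[U]=A_0$. Its links join the ends of paired edges in a part, whenever these ends are distinct. The value of the entry plus $c(A_0)$ equals
$$c(A)+\sum_{W\in\mathcal P}\big(c(C[W])+\Lambda_0\sigma(I_W,C[W])\big),\tag{2}$$
where $I_W$ is the set of terminals of $(W,\delta_A(W))$. We call (2) the *price* of the plan.

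**Lemma 6.** *The running time of Algorithm 1 is a function of $\beta,r,\varepsilon$ times a polynomial, of absolute constant degree, in $N$ and the input size.*

*Proof.* In this proof, hidden constant factors depend on $\beta,r,\varepsilon$. Each list $E_t$ has $O(\log N)$ edges. A state is determined by $B'$ and $\delta_C(W')$, so each admissible pair generates at most $p=O((\log N)^{2K})$ states. A node belongs to $W(s,t]$ for at most $(k+1)b^2$ admissible pairs.

Let $n_j=\sum_{(W,B)\in\mathcal L_j}|W|$. Then $n_1=O(n)$. Both $n_{j+1}$ and the number of states generated in round $j$ are at most $(k+1)b^2p\,n_j$. Hence
$$|\mathcal S|=O(n\,b^{2k}p^k)=O(nN^3).$$
Each state has a bounded number of pairings, and merges are found by inspecting pairs of entries. □

We now analyze the processing of one state. For Lemmas 7–9, fix a round $j$, a tour $D$ of $G_m$ with $c(C[U])+c(D[U])\le N$, and a state $(W,B)$ of width at most $K_j$ with $B=\delta_D(W)$. Assume that $W$ is tidy for $D$ and that the multigraph
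$$J=C[W]+D[W]$$
is connected. Here and below, $+$ retains both copies of a common edge.

Let $w(v)$ be the cost of the edges of $J$ incident to $v$, so that $w(W)=2c(J)$. Since $f\le c(J)\le N$ on $W$, edges of $J$ are active only at levels in $[0,2N)$. A level $t$ in this range is *bad* if more than $M_j$ ends of edges of $J$ are active at $t$, or if
$$w(\{v:|f(v)-t|\le x\})>M_jx\quad\text{for some integer }x\ge1.\tag{3}$$

**Lemma 7.** *There are at most $12c(J)/M_j$ bad levels. If $t$ is not bad, then at most $M_j$ edges of $J$ are active at $t$, and all of them belong to $E_t$.*

*Proof.* Summed over all levels, the number of active ends is $w(W)$. So the first condition holds for at most $w(W)/M_j$ levels.

For each level satisfying (3), choose a witnessing interval $[t-x,t+x]$. Select disjoint intervals greedily, by decreasing radius. The selected radii sum to at most $w(W)/M_j$. Each center lies within distance $2x$ of the center of a selected interval of radius $x$. Since $4x+1\le5x$, at most $5w(W)/M_j$ levels satisfy (3). This proves the first claim.

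Let $t\in[0,2N)$ not be bad. The bound on active edges holds by definition, and those of $C[W]$ belong to $E_t$. Consider an active edge $e\in D[W]$ of scale $\ell$. Both its ends satisfy $|f-t|\le4\ell$, and $f$ varies by at most $\eta\ell\le\ell$ on a block. Hence its blocks lie in $\{v:|f(v)-t|\le5\ell\}$. This set has $w$-weight at most $5M_j\ell\le\Delta\ell$, so $e$ is canonical by tidiness.

By maximality, a block that is not last on its path has $w$-weight greater than $\eta\ell$. As $C[W]$ has at most $K$ paths, the above set contains at most $5M_j/\eta+K$ blocks. Thus $e\in E_t$. □

For $0\le i\le k$, we say that a bad level $p\in\Gamma_i$ *spoils* all levels $t$ with $|t-p|<b^i$. In particular, it spoils itself. A level that is not spoiled is *free*. Let $\psi$ be the number of spoiled levels.

**Lemma 8.** *Any two consecutive free levels form an admissible pair. Moreover, over the random shift, $\mathbb E[\psi]\le c(J)/(6kK_j)$.*

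*Proof.* A bad level belongs to $\Gamma_i$ with probability $b^{-i}$, and in that role spoils fewer than $2b^i$ levels. By Lemma 7,
$$\mathbb E[\psi]\le24(k+1)c(J)/M_j=c(J)/(6kK_j).$$

Let $s<t$ be consecutive free levels. If $t=s+1$, the pair is admissible. Otherwise all levels in $(s,t)$ are spoiled, necessarily by bad levels in $(s,t)$. Let $i$ be largest such that $(s,t)$ contains a bad level of $\Gamma_i$.

Every level of $\Gamma_i\cap(s,t)$ is bad. Indeed, it is at distance less than $b^{i'}$ from a bad level of some $\Gamma_{i'}$ with $i'\le i$. Both levels lie in $\Gamma_{i'}$, so they coincide.

Let $p$ be the first level of $\Gamma_i\cap(s,t)$. Then $p-b^i\le s$, and equality holds because $s$ is free. Thus $s\in\Gamma_i$, and likewise $t\in\Gamma_i$. If $i<k$, the maximality of $i$ implies that $(s,t)$ contains no level of $\Gamma_{i+1}$, so $t-s\le b^{i+1}$. If $i=k$, only one level of $\Gamma_k$ can be bad, so $t-s=2b^k\le b^{k+1}$. □

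Delete from $J$ all edges that are active at some free level. The node sets of the resulting components are the *fragments* of $W$. Each fragment lies in one *layer* $W(s,t]$, where $s<t$ are consecutive free levels. Let $\mathrm{cut}(W)$ be the total cost of the edges of $J$ that join different fragments.

**Lemma 9.** *The following hold.*

*(a) For each layer $W(s,t]$, consider the edges of $C+D$ that leave $\{v\in W:f(v)\le t\}$ or leave a fragment in the layer. There are at most $K_{j+1}$ of them, and all belong to $B\cup\delta_C(W)\cup E_s\cup E_t$.*

*(b) $\sigma(I,J)\le5\,\mathbb E[\mathrm{cut}(W)]+c(J)/k$.*

*Proof.* (a) At most $K_j$ of these edges leave $W$. By Lemma 7, it suffices to show that the others are active at $s$ or $t$. This is clear for an edge leaving the layer or the set $\{f\le t\}$. An edge between two fragments in the layer has an end $u$ active at some free level $t'$. Since $s<f(u)\le t'$, we have $t\le t'$. Hence $f(u)\le t\le t'$, and $u$ is active at $t$.

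(b) For an integer $\tau\ge0$, join two terminals if their $\rho$-distance is at most $\tau$, and let $\nu(\tau)$ be the number of components. A minimum spanning tree of $I$ has exactly $\nu(\tau)-1$ edges longer than $\tau$. Therefore
$$\mathrm{mst}(I)=\sum_{\tau\ge0}(\nu(\tau)-1)\le2\sum_{t\ge0}(\nu(2t)-1).\tag{4}$$

Let $t\ge0$ be free, with $\nu(2t)\ge2$. For each of the $\nu(2t)$ components $I'$, consider the *moat* $\{v\in W:\rho(v,I')\le t\}$. The moats are nonempty and disjoint. If an edge $uv$ of $J$ leaves the moat of $I'$ from $u$, then
$$f(u)=\rho(u,I')\le t<\rho(v,I')\le f(u)+c(uv).$$
So all edges leaving a moat are deleted, and consequently they join different fragments.

Since $J$ is connected, every moat has a leaving edge. Thus at least $\nu(2t)$ ends of edges between fragments are active at $t$. It follows that the free levels contribute at most $2\,\mathrm{cut}(W)$ to the last sum in (4). The spoiled levels contribute at most $K_j\psi$. Hence
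$$\mathrm{mst}(I)\le4\,\mathrm{cut}(W)+2K_j\psi.$$

There are at most $4K_j$ edges $xv$ of $J$ with $x\in I$ and $v\notin I$. If some level in $[0,f(v))$ is free, then $xv$ joins different fragments, and $f(v)\le c(xv)$. Otherwise $f(v)\le\psi$. Altogether,
$$\sigma(I,J)\le5\,\mathrm{cut}(W)+6K_j\psi.$$
Taking expectations and using Lemma 8 completes the proof. □

**Theorem 1.** *Suppose all costs are positive integers and (1) holds. With probability at least $1/2$, Algorithm 1 returns a tour of $G_m$ that contains $A_0$ and costs at most $c_m(D_0)+\gamma+\varepsilon N$.*

*Proof.* We first construct, for the analysis only, a sequence of tours and partitions. Put $\mathcal Q_1=\{U\}$. For $j=1,\dots,k$:

- obtain $D_j$ by applying Lemma 5 to $D_{j-1}$ and $\mathcal Q_j$;
- obtain $\mathcal P_j$ by splitting each $W\in\mathcal Q_j$ into the components of $C[W]+D_j[W]$;
- obtain $\mathcal Q_{j+1}$ by splitting each $W\in\mathcal P_j$ into fragments, using $D_j$ and the shift $a_j$.

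Ties are broken by a fixed rule, so $D_j$ and $\mathcal P_j$ depend only on $a_1,\dots,a_{j-1}$.

We check that the lemmas apply. As $(1+\xi)^k\le1+\theta$, we have
$$c(C[U])+c(D_j[U])\le N,\qquad c_m(D_j)\le c_m(D_0)+\theta N.\tag{5}$$
Splitting into components creates no new edges between parts. It also preserves tidiness, because a component consists of whole paths of $C[W]$ and of $D_j[W]$. By induction and Lemma 9(a), the parts of $\mathcal Q_j$ and $\mathcal P_j$, taken with their leaving edges in $D_j$, have width at most $K_j$. Finally, the tour edges between parts never change in later rounds.

*The dynamic program considers the plan induced by $D_j$ and $\mathcal P_j$.* Identify a node set $W$ with the state $(W,\delta_{D_j}(W))$. Every union of parts of $\mathcal P_1$ belongs to $\mathcal L_1$. Suppose $i<j$ and $W\in\mathcal P_i$ belongs to $\mathcal L_i$. By Lemmas 8 and 9(a), every union of parts of $\mathcal P_{i+1}$ within one layer of $W$ belongs to $\mathcal L_{i+1}$. For the same reason, every union of an initial sequence of nonempty layers belongs to $\mathcal S$.

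We can therefore assemble each layer one part at a time, and then assemble $W$ one layer at a time. By induction, $U$ can be assembled from $\mathcal P_j$ through states of $\mathcal S$. The pairings defined by $D_j$ satisfy the requirements of both rules.

*Some round has small repair cost.* For $W\in\mathcal P_j$, let $I_W$ be the terminals of $(W,\delta_{D_j}(W))$. Put
$$\sigma_j=\sum_{W\in\mathcal P_j}\sigma(I_W,C[W]+D_j[W]).$$
An edge counted by $\mathrm{cut}(W)$ in some round belongs to $C[U]+D_k[U]$ and is never counted again. So all the cut costs sum to at most $N$. Apply Lemma 9(b), conditioned on the earlier shifts, and sum over parts and rounds. This gives
$$\mathbb E\Big[\sum_{j=1}^k\sigma_j\Big]\le5N+k\cdot\frac Nk=6N.$$
By Markov's inequality, with probability at least $1/2$ there is a $j$ with $\sigma_j\le12N/k$, and hence $\Lambda_0\sigma_j\le\theta N$. Fix such a $j$.

*The old tour is good inside the parts.* Put
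$$x_C=\sum_{W\in\mathcal P_j}c(C[W]),\qquad x_D=\sum_{W\in\mathcal P_j}c(D_j[W]).$$
Apply Lemma 4 in the *original* graph, to the plan induced by $C$ and $\mathcal P_j$, using $D_j$ inside the parts. By (5),
$$\mathrm{OPT}_o\le c_o(C)-x_C+x_D+2\theta N,$$
that is, $x_C-x_D\le\gamma+2\theta N$.

The price (2) of the plan induced by $D_j$ and $\mathcal P_j$ is therefore at most
$$c_m(D_j)-x_D+x_C+\theta N\le c_m(D_0)+\gamma+4\theta N.$$
By (5), the left-hand side is also at most $c(A_0)+2N$. The price of the plan found by the algorithm obeys both bounds. By the second bound and Lemma 4, the returned tour costs at most this price plus $2\theta N$. Since $6\theta=\varepsilon$, the claim follows. □

## 5 Reoptimizing the Relaxed Metric TSP and TSPP on Arbitrary Local Modifications

The error in Theorem 1 depends on $c(C[U])$, which may be much larger than $\mathrm{OPT}_m$. The next lemma shows that only a few edges can be responsible for this.

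**Lemma 10.** *Put $\lambda=\Lambda(1,2r^2)$. Apart from its $r(r-1)$ most expensive edges, $C[U]$ costs at most $\lambda\,\mathrm{OPT}_m+\gamma$.*

*Proof.* Let $D^*$ be an optimal tour of $G_m$. The forest $F=D^*[U]$ has at most $r$ trees. Call an edge inside $U$ *crossing* if it joins different trees.

Start from $C$. Suppose that the current tour, once oriented, has two crossing edges $x\to y$ and $x'\to y'$ with $x,x'$ in one tree and $y,y'$ in another. Replacing them by $xx'$ and $yy'$ gives a tour with two fewer crossing edges and no new one. Repeating this, we reach a tour $T$ with at most $r(r-1)$ crossing edges, all from $C$.

Let $H$ consist of these edges and of $C\setminus C[U]$. Let $Z$ be the set of nodes of $U$ incident to $H$. Then $|Z|\le2r^2$, and $H^\circ=\emptyset$ in Lemma 3. That lemma gives $\mathrm{OPT}_o\le c_o(H)+\lambda\,\mathrm{OPT}_m$. Hence $c(C\setminus H)\le\gamma+\lambda\,\mathrm{OPT}_m$. □

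We can now prove the main result.

**Theorem 2.** *Let $\beta\ge1$, $r\ge1$ and $0<\varepsilon\le1$. Given a $(\beta,r)$-instance $\mathcal I$ of the TSP or the TSPP, a solution for $G_m$ of cost at most*
$$(1+\varepsilon)(\mathrm{OPT}_m+\gamma)$$
*can be computed*

1. *with probability at least $1/2$, in time $\varphi(\beta,r,\varepsilon)\,|\mathcal I|^{O(r^2)}$, where $\varphi$ is a computable function and the constant in the exponent is absolute;*
2. *deterministically, in polynomial time for fixed $\beta,r,\varepsilon$.*

*Proof.* We first reduce paths to tours. Add to each graph a dummy node outside $U$. Join it at cost zero to the two prescribed endpoints, and to every other node at a cost exceeding the sum of all existing costs. This preserves both optima and $\gamma$, and increases $r$ by one. When choosing $A_0$ below, we allow only the two zero-cost edges at the dummy node. Every returned tour then yields a path with the required endpoints.

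If $|U|<r^2+3$, use exhaustive search. Otherwise, remove from $U$ one end of each of the $r(r-1)$ most expensive edges of $C[U]$. We obtain a $(\beta,r^2)$-instance. Put $\Omega=\mathrm{OPT}_m+\gamma$ and let $D^*$ be an optimal tour of $G_m$. By Lemma 10, the reduced set $U$ satisfies
$$c(C[U])+c(D^*[U])\le(\lambda+1)\Omega.$$

Let $\Sigma=\max\{1,(\lambda+1)\Omega\}$. By trying all powers of two in the possible range, we may assume that we know $L$ with $\Sigma\le L<2\Sigma$. By trying at most $n^{2r^2}$ possibilities, we may also assume that we know $A_0=D^*\setminus D^*[U]$. We return the cheapest solution obtained over all trials, or an arbitrary one if none is obtained.

Put
$$\varepsilon'=\frac1{\lceil24(\lambda+1)/\varepsilon\rceil},\qquad\mu=\frac{\varepsilon'L}{n},\qquad N=\frac{10n}{\varepsilon'}.$$
In both graphs, replace each cost $c(e)$ by $\hat c(e)=\lfloor c(e)/\mu\rfloor+2$. Then $c/\mu+1<\hat c\le c/\mu+2$, which has three consequences. First, $U$ remains $\beta$-metric, because
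$$\hat c(u,v)\le\beta\,\frac{c(u,x)+c(x,v)}{\mu}+2\beta\le\beta\big(\hat c(u,x)+\hat c(x,v)\big).$$
Second,
$$\hat c(C[U])+\hat c(D^*[U])\le L/\mu+4n\le N/2.$$
Third, the cost difference of two tours of the same graph changes by at most $n\mu$ when $c$ is replaced by $\mu\hat c$.

Apply Theorem 1 to the rounded instance, with accuracy $\varepsilon'$ and $D_0=D^*$. Use the third consequence once in each graph. With probability at least $1/2$, the returned tour $T$ satisfies
$$c_m(T)\le\Omega+2n\mu+\varepsilon'\mu N=\Omega+12\varepsilon'L<\Omega+\varepsilon\max\{1,\Omega\}.$$
This is the required bound if $\Omega\ge1$. If $\Omega=0$, integrality gives $c_m(T)=0$. Lemma 6 gives the running time in the first statement.

For the second statement, try all $(b^k)^k\le(2^{k+1}N)^k$ sequences of shifts. □

**Corollary 1.** *Fix $\beta\ge1$. Suppose that an optimal solution of the TSP or the TSPP is given, and that one edge cost is increased or decreased, or one node is inserted or deleted. If at least one of the two graphs obeys the $\beta$-triangle inequality, then the reoptimization problem admits a deterministic PTAS. It also admits a randomized $(1+\varepsilon)$-approximation in time $\varphi(\beta,\varepsilon)\,|\mathcal I|^{O(1)}$.*

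*Proof.* For an edge modification, let $U$ contain all nodes except one end of the edge. For a node modification, let $U$ contain all common nodes but one. Then $r\le2$ and $\gamma=0$, and Theorem 2 applies. □

In particular, the edge-increased TSPP of [12] is covered with $\beta=\min\{\beta_o,\beta_m\}$.

Corollary 1 cannot be strengthened to an FPTAS unless P = NP, by a standard argument (compare [10]). It is NP-complete to decide whether a graph given with a Hamiltonian path has a Hamiltonian cycle [18]. We may assume that the ends of the path form a non-adjacent pair $e$. Give cost 1 to $e$ and to all edges of the graph, and cost 2 to all other pairs. The path together with $e$ is an optimal tour. After the cost of $e$ is raised to 2, the optimum is $n$ if the graph is Hamiltonian, and at least $n+1$ otherwise. For the TSPP, split a node outside $e$ into the two prescribed endpoints.

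## 6 Conclusion

For every fixed relaxation factor, an optimal solution of a locally different instance suffices to approximate the TSP and the TSPP arbitrarily well. The factor $\beta$ affects only the running time, whereas without such a solution the ratio must grow linearly in $\beta$ unless P = NP.

We leave three questions open. The first is whether randomness can be removed while keeping the degree of the running time independent of $\beta$ and $\varepsilon$. The second is how far the function $\varphi$ can be reduced. The third is whether a similar result holds for asymmetric costs with $\beta>1$, where Lemma 3 is unavailable because it reverses paths.
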